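# A complete classification of the continuity conditions weaker than lower semi-continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization theory uses many substitutes for lower semi-continuity. Westerhout, Guo and Nguyen arranged 27 of them in two implication diagrams, one for conditions at a point and one for conditions on the entire domain. We strengthen both diagrams in two ways. First, we determine every logical relation between the conditions, with any number of hypotheses and alternatives: exactly 100 combinations occur at a point, and exactly 222 on the entire domain. Second, for each of the 14 implications proved under first countability, we replace that assumption by a necessary and sufficient one, under mild standing hypotheses. In particular, a Hausdorff space satisfies all 14 if and only if it is strongly Fréchet.

## 1. Introduction

Existence and stability theorems for minimization problems seldom need the full strength of lower semi-continuity (LSC). Its substitutes include pseudo-continuity [6], transfer continuity [11], forms of LSC from above [2], and regularity at the global infimum [1]. Most come in a topological and a sequential version.

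The most complete comparison that we know is due to Westerhout, Guo and Nguyen [12]. Their diagrams describe when one condition implies another. They also record implications that hold under an extra assumption, most often first countability. This leaves two questions:

1. What follows when several conditions are assumed together?
2. On which domains do the implications proved under first countability hold?

### 1.1. Combinations of conditions

A diagram cannot show, for example, that a weakly lower continuous, submonotone function is lower pseudo-continuous. Theorem 3.1 gives a finite list of rules from which every relation follows. To prove that the list is complete, we realize every combination it permits by a bounded function on a countable space. For implications with a single conclusion, seven new rules suffice.

### 1.2. Sequences in place of nets

The comparisons in [2, 5, 6, 12] assume first countability. Theorem 3.4 shows that different implications need different properties of the domain. Among them are the strongly Fréchet property [4, 9] and the strong sequentiality of Mynard [7], which was introduced to study products. These classes are much larger than the first countable spaces. For instance, every weakly compact subset of a Banach space is strongly Fréchet.

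### 1.3. Questions that are not considered

Theorem 3.1 concerns arbitrary topological spaces, whereas Theorem 3.4 concerns Hausdorff spaces. One entry of Theorem 3.4 also uses regularity, and we do not know whether this can be avoided. Four entries exclude spaces of measurable size, and we show that this restriction is needed.

Section 2 contains the definitions, Section 3 the results, and Section 4 the proofs. The Appendix identifies the parts that were already known.

## 2. Definitions

Let $X$ be a topological space and let $f:X\to\overline{\mathbb R}$ be not identically $+\infty$. Composing $f$ with $\arctan$ affects none of the conditions below, so we assume that $f$ is real valued and bounded. Put
$$R=f(X),\qquad m=\inf R,\qquad M=\{f=m\}.$$
When a point $x$ is fixed, with neighbourhood filter $\mathcal N(x)$, put
$$v=f(x),\qquad L=\{t\in R:t<v\},\qquad \ell=\sup_{U\in\mathcal N(x)}\inf_U f.$$
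"Decreasing" means non-increasing. A strictly decreasing net is understood to have no greatest index. This convention is implicit in [12] and makes no difference on $T_1$ spaces.

We write $[A]$ for the set of limits of sequences in $A$. A *chain* is a decreasing sequence $\mathbf A=(A_n)$ of sets. Put
$$\operatorname{adh}\mathbf A=\bigcap_n\overline{A_n},\qquad \operatorname{sadh}\mathbf A=\{x: x_n\to x\text{ for some }x_n\in A_n\}.$$
We say that $X$:

- is *Fréchet at $x$* if $x\in\overline A$ implies $x\in[A]$;
- is *strongly Fréchet at $x$* if $x\in\operatorname{adh}\mathbf A$ implies $x\in\operatorname{sadh}\mathbf A$;
- is *sequential* if $[A]=A$ implies that $A$ is closed;
- satisfies (T) if $\operatorname{adh}\mathbf A=\overline{\operatorname{sadh}\mathbf A}$ for every chain;
- is *strongly sequential* if it is sequential and satisfies (T);
- satisfies (W) if $\bigcap_n[A_n]=\emptyset$ implies $\operatorname{adh}\mathbf A=\emptyset$.

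The space is (strongly) Fréchet if it is so at every point.

### 2.1. Continuity conditions

We use the abbreviations of [12]. The conditions form 13 pairs, each consisting of a topological condition and its sequential *partner*. The 27th condition, LSCA, is a restatement of LM and is identified with it. Statements about $(x_n)$ are required for all sequences $x_n\to x$.

1. **Semi-continuity.** LSC: $v\le\ell$. SLSC: $v\le\liminf f(x_n)$.
2. **Pseudo-continuity.** LPC: $t<\ell$ for all $t\in L$. SLPC: $t<\liminf f(x_n)$ for all $t\in L$.
3. **Weak continuity.** WLC: for each $t\in L$, $f\ge t$ near $x$. SWLC: for each $t\in L$, eventually $f(x_n)\ge t$.
4. **Quasi-continuity.** LQC and SLQC: as in 2, with $\le$ for $<$.
5. **Partial continuity.** PLC and SPLC: as in 3, for those $t\in L$ with $t<\sup L$.
6. **Monotonicity.** SM: $v\le\lim f(x_\alpha)$ for every net $x_\alpha\to x$ with decreasing values. LM: the same for sequences.
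7. **Decreasing semi-continuity.** DSC and SDSC: as in 6, with strictly decreasing values.
8. **LSC from above near the infimum.** BLSCA and BSLSCA: for some $a>m$, the requirement in 6 holds for nets, respectively sequences, with values at most $a$.
9. **The uniform versions.** UBLSCA and UBSLSCA: 8 holds at all points with the same $a$.
10. **Regular infimum.** RGI: $v=m$ or $\ell>m$. ISLSC: $v=m$ or no minimizing sequence converges to $x$.
11. **Quasi-regular infimum.** QRGI: $x\in\overline M$ or $\ell>m$. SQRGI: $x\in[M]$ or no minimizing sequence converges to $x$.
12. **Transfer continuity.** TLC: $v=m$, or there is $t\in R$ with $f>t$ near $x$. STLC: $v=m$, or there is $t\in R$ with $f(x_n)>t$ eventually.
13. **Weak transfer continuity.** TWLC: there is $t\in R$ with $f\ge t$ near $x$. STWLC: there is $t\in R$ with $t\le\liminf f(x_n)$.

In 12 and 13, $t$ does not depend on the sequence. The *pointwise profile* of $f$ at $x$ is the set of conditions outside pair 9 that hold at $x$. The *global profile* is the set of all conditions that hold on the entire domain. A set of conditions is *symmetric* if it is a union of pairs.

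### 2.2. Equivalent definitions

To each real $t$ attach three *germs* $t^-$, $t$ and $t^+$. These are the chains
$$\big((t-\tfrac1n,t)\big)_n,\qquad (\{t\})_n,\qquad \big((t,t+\tfrac1n)\big)_n.$$
Order germs first by $t$ and then by $t^-<t<t^+$, as in the classical split interval. For germs $g=(g_n)$, define
$$C(x)=\{g:x\in\operatorname{adh}(f^{-1}(g_n))\},\qquad S(x)=\{g:x\in\operatorname{sadh}(f^{-1}(g_n))\}.$$
Then $v\in S(x)\subseteq C(x)$, and every interval of a germ in $C(x)$ meets $R$. For a set $K$ of germs, $K\ge t$ means that all its members are at least $t$, and similarly for $K>t$.

**Lemma 2.1.** We have $x\in\overline{\{f<t\}}$ if and only if $C(x)$ contains a germ $g<t$. Likewise, $x\in[\{f<t\}]$ if and only if $S(x)$ contains such a germ. Both statements also hold with $\le$ for $<$.

*Proof.* A germ $g<t$ has an interval inside $(-\infty,t)$, which gives the backward implications.

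Conversely, take an ultrafilter containing $\mathcal N(x)$ and $\{f<t\}$. Along it $f$ has a limit $s$, and it contains one of $\{f<s\}$, $\{f=s\}$, $\{f>s\}$. It therefore contains all the sets $f^{-1}(g_n)$ for some germ $g$. Then $g\in C(x)$ and $g<t$. For a sequence, pass to a subsequence whose values are constant or strictly monotone. The case $\le$ is identical. ∎

**Proposition 2.2.** Each row below is equivalent to the topological condition when $K=C(x)$, and to its partner when $K=S(x)$.

| Pair | Requirement |
|---|---|
| LSC, SLSC | $K\ge t$ for all $t<v$ |
| LPC, SLPC | $K>t$ for all $t\in L$ |
| WLC, SWLC | $K\ge t$ for all $t\in L$ |
| LQC, SLQC | $K\ge t$ for all $t<\sup L$ |
| PLC, SPLC | $K\ge t$ for all $t\in L$ with $t<\sup L$ |
| SM, LM | $t,t^+\notin K$ for all $t<v$ |
| DSC, SDSC | $t^+\notin K$ for all $t<v$ |
| BLSCA, BSLSCA | for some $a>m$: $t,t^+\notin K$ for all $t<\min\{a,v\}$ |
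| RGI, ISLSC | $v=m$, or $m,m^+\notin K$ |
| QRGI, SQRGI | $m\in K$ or $m^+\notin K$ |
| TLC, STLC | $v=m$, or $K>t$ for some $t\in R$ |
| TWLC, STWLC | $K\ge t$ for some $t\in R$ |

Pair 9 is obtained by making $a$ independent of $x$.

*Proof.* Pairs 1, 3, 4, 5, 12 and the condition TWLC follow from Lemma 2.1. So does STWLC: it is automatic if $m\in R$, and otherwise its witness $t$ can be lowered within $R$.

For pair 2, necessity is clear. Suppose that $C(x)>t$ for all $t\in L$, and fix $t\in L$. If $L$ contains some $t'>t$, then $f>t'$ near $x$. If not, $f>t$ near $x$ means that $f\ge v$ near $x$. In both cases $\ell>t$. The argument for sequences is the same.

For pairs 6–9, consider a net or sequence converging to $x$ whose values decrease to $t$. It puts the germ $t$ into $K$ if the value $t$ is reached, and the germ $t^+$ otherwise. Conversely, $t\in K$ gives a net or sequence with constant value $t$, and $t^+\in S(x)$ gives a sequence with values strictly decreasing to $t$. If $t^+\in C(x)$, consider the pairs $(U,y)$ with $y\in U\in\mathcal N(x)$ and $f(y)>t$. Put $(U,y)<(U',y')$ when $U'\subseteq U$ and $f(y')<f(y)$. This set is directed, and the net $(U,y)\mapsto y$ converges to $x$ with values strictly decreasing to $t$.

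For pairs 10 and 11, note that $\ell=m$ exactly when $C(x)$ contains $m$ or $m^+$. A minimizing sequence converges to $x$ exactly when $S(x)$ contains one of them. Finally, $m\in C(x)$ means $x\in\overline M$, and $m\in S(x)$ means $x\in[M]$. ∎

## 3. Implication diagrams

The unconditional implications proved in [12, §§4.1–4.2] are the following. We call them the *arrows*.

$$\begin{gathered}
\mathrm{LSC}\to\mathrm{LPC}\to\mathrm{WLC}\to\mathrm{LQC}\to\mathrm{PLC}\to\mathrm{DSC}\to\mathrm{QRGI}\to\mathrm{TWLC},\\
\mathrm{LPC}\to\mathrm{SM}\to\mathrm{UBLSCA}\to\mathrm{BLSCA}\leftrightarrow\mathrm{RGI}\to\mathrm{TLC}\to\mathrm{TWLC},\\
\mathrm{SM}\to\mathrm{DSC},\qquad \mathrm{RGI}\to\mathrm{QRGI},\\[4pt]
\mathrm{SLSC}\to\mathrm{SLPC}\to\mathrm{SWLC}\to\mathrm{SLQC}\to\mathrm{SPLC}\to\mathrm{SDSC}\to\mathrm{SQRGI},\\
\mathrm{SLPC}\to\mathrm{LM}\to\mathrm{UBSLSCA}\to\mathrm{BSLSCA}\to\mathrm{ISLSC}\to\mathrm{SQRGI},\\
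\mathrm{LM}\to\mathrm{SDSC},\qquad \mathrm{SLPC}\to\mathrm{STLC}\to\mathrm{STWLC},\qquad \mathrm{SPLC}\to\mathrm{STWLC}.
\end{gathered}$$

In addition, every topological condition except QRGI has an arrow to its partner. At a point, pair 9 is omitted and the arrows through it are composed.

We add three groups of rules, in which $+$ means "and". The first group applies both at a point and on the entire domain.

- (A1) WLC + SM ⇒ LPC.
- (A2) SWLC + LM ⇒ SLPC.
- (A3) QRGI + TLC ⇒ RGI.
- (A4) SQRGI + STLC ⇒ ISLSC.
- (A5) ISLSC + STWLC ⇒ STLC.
- (A6) ISLSC + SPLC ⇒ BSLSCA.
- (A7) ISLSC + DSC ⇒ BSLSCA.
- (A8) STWLC ⇒ TWLC or (STLC + BSLSCA).
- (A9) SQRGI ⇒ TWLC or ISLSC.

The second group applies at a point.

- (P1) SLPC + PLC ⇒ SLSC or LPC.
- (P2) SLQC + PLC ⇒ SWLC or LQC.
- (P3) LQC ⇒ TLC or WLC.
- (P4) SLQC ⇒ STLC or WLC.
- (P5) SPLC ⇒ STLC or PLC.
- (P6) PLC + STLC ⇒ TLC or SWLC.
- (P7) WLC + STLC ⇒ TLC or SLSC.
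- (P8) TWLC ⇒ QRGI or TLC.
- (P9) STWLC ⇒ SQRGI or STLC.

The third group applies on the entire domain.

- (G1) SPLC ⇒ STLC or QRGI.
- (G2) PLC + STLC ⇒ TLC or UBSLSCA.

A set $T$ of conditions *obeys* a rule if the rule is true when exactly the members of $T$ are true.

**Theorem 3.1.**

1. $T$ is a pointwise profile if and only if it obeys the arrows, (A1)–(A9) and (P1)–(P9). There are exactly **100** pointwise profiles.
2. $T$ is a global profile if and only if it obeys the arrows, (A1)–(A9), (G1) and (G2). There are exactly **222** global profiles.
3. The profiles that occur on first countable spaces are exactly the symmetric ones. There are **16** at a point and **23** on the entire domain.

Every profile is realized by a bounded function on a countable regular Hausdorff space, which can be taken metrizable in case 3.

**Corollary 3.2.** A conjunction of conditions implies another condition, at a point or on the entire domain, if and only if this follows from the arrows and (A1)–(A7).

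The diagrams in [12] also use assumptions on the function. Here "no jump" means that no two elements of $R$ are consecutive; at a point, it means that $v$ has no immediate neighbour in $R$.

**Corollary 3.3.** A profile $T$ occurs under one of the following assumptions if and only if it meets the corresponding requirement.

| Assumption | Requirement on $T$ |
|---|---|
| $M=\emptyset$ | TWLC ⇒ RGI |
| no jump | PLC ⇒ LPC and SPLC ⇒ SLPC |
| a minimizing net converges to $x$ (pointwise) | RGI ⇒ LSC |
| a minimizing sequence converges to $x$ (pointwise) | ISLSC ⇒ LSC |
| some minimizing sequence converges (global) | TWLC $\in T$ or $T=\emptyset$ |

The remaining assumption is first countability.

**Theorem 3.4.** Let $X$ be Hausdorff and $x\in X$. Each implication below holds at $x$ for every $f$ if and only if $X$ has the property in the third column. It holds between the conditions on the entire domain, for every $f$, if and only if $X$ has the property in the fourth column.

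| Row | Implications | At $x$ | Entire domain |
|---|---|---|---|
| 1 | SLSC ⇒ LSC; SLPC ⇒ LPC | Fréchet at $x$ | sequential |
| 2 | SWLC ⇒ WLC; SLQC ⇒ LQC; SPLC ⇒ PLC | Fréchet at $x$ | Fréchet |
| 3 | LM ⇒ SM; UBSLSCA ⇒ UBLSCA (the latter only globally) | strongly Fréchet at $x$ | strongly sequential ‡ |
| 4 | SDSC ⇒ DSC | strongly Fréchet at $x$ † | strongly Fréchet † |
| 5 | BSLSCA ⇒ BLSCA; ISLSC ⇒ RGI | strongly Fréchet at $x$ | strongly sequential |
| 6 | SQRGI ⇒ QRGI | strongly Fréchet at $x$ † | (T) |
| 7 | QRGI ⇒ SQRGI | Fréchet at $x$, or $x\notin[X\setminus\{x\}]$ | the same at every point |
| 8 | STLC ⇒ TLC | Fréchet at $x$ | sequential and (W) |
| 9 | STWLC ⇒ TWLC | Fréchet at $x$ † | (W) |

In the entry ‡, sufficiency is asserted for regular $X$. In the entries †, necessity is asserted when the set $X$ carries no countably complete free ultrafilter, that is, when no measurable cardinal is at most $|X|$.

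The following consequence needs neither restriction.

**Corollary 3.5.** On a Hausdorff space $X$, every global profile is symmetric if and only if $X$ is strongly Fréchet.

## 4. Proofs

We use Proposition 2.2 throughout.

### 4.1. Implications at a point

If $v=m$, every pointwise condition holds. Assume therefore that $v>m$. We need three observations, where $K$ is $C(x)$ or $S(x)$ as appropriate.

**(a)** If $m\in R$, then pair 13 holds, and pair 12 says that $m\notin K$. If $m\notin R$, then pairs 12 and 13 both say that $K\ge t$ for some $t>m$, and pairs 10 and 11 both say that $m^+\notin K$.

**(b)** If $K\ge t$ for some $t>m$, then the corresponding members of pairs 8 and 12 hold. Such a $t$ exists if the member of pair 4 holds and $|L|\ge2$. It also exists if the member of pair 5 holds and $|L|\ge3$.

**(c)** If $L$ is finite, then $m\in R$ and $R\cap(m,a)=\emptyset$ for some $a>m$. At any point $y$, the only germ $t$ or $t^+$ with $t<a$ that can belong to $C(y)$ is then $m$. Hence $f$ is QRGI everywhere, and STLC at $y$ implies BSLSCA at $y$ with this $a$.

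**(A1)–(A4).** For the first two, $K\ge t$ and $t\notin K$ give $K>t$. For the other two, pair 12 excludes $m$ from $K$, after which pair 11 excludes $m^+$.

**(A5), (A8), (A9), (P8), (P9).** Separate the cases $m\in R$ and $m\notin R$, and apply (a) and (b).

**(A6).** If $|L|\ge3$, use (b). Otherwise use (A5) and (c).

**(A7).** Suppose that ISLSC holds and BSLSCA fails. Then $S(x)$ contains $t$ or $t^+$ for numbers $t>m$ arbitrarily close to $m$. Thus $m^+\in C(x)$, and DSC fails.

**(P1).** If $L$ has no maximum, PLC implies LPC. If it has one, SLPC gives $f(x_n)\ge v$ eventually, and so implies SLSC.

**(P2).** PLC implies LQC unless $L$ has a maximum $p$ that is isolated in $L$. In that case $p^-\notin S(x)$, so SLQC implies SWLC.

**(P3)–(P7).** Suppose that the hypotheses hold and the first alternative fails. By (b), we have $L=\{m\}$ in (P3), (P4) and (P7), and $|L|\le2$ in (P5) and (P6). Now WLC is automatic when $L=\{m\}$, and PLC is automatic when $|L|\le2$. Moreover, STLC gives $f(x_n)>m$ eventually. This yields SWLC when $|L|\le2$, and SLSC when $L=\{m\}$.

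**Sufficiency in Theorem 3.4 at a point.** If $X$ is strongly Fréchet at $x$, then $C(x)=S(x)$, so all partners agree. If $X$ is Fréchet at $x$, Lemma 2.1 shows that the statements $K\ge t$ and $K>t$ do not depend on the choice of $K$. This gives rows 1, 2, 8 and 9. It also gives row 7, since $x\in\overline M$ then implies $x\in[M]$. Finally, if $x\notin[X\setminus\{x\}]$, then $S(x)=\{v\}$ and SQRGI holds.

### 4.2. Implications on the entire domain

Rules (A1)–(A7) pass from points to the entire domain. So do (A8) and (A9), because the alternative that we proved depends only on whether $m\in R$.

**(G1), (G2).** Suppose that the hypotheses hold and the first alternative fails at some $x$. By (b), $L$ is finite at $x$. The second alternative then follows from (c).

**Sufficiency in Theorem 3.4.** Rows 2, 4 and 7 follow from the pointwise results. SLSC and SLPC say that $\{f\le t\}$ is sequentially closed for all real $t$ and all $t\in R$, respectively. LSC and LPC say that the same sets are closed. This gives row 1.

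Let $\mathbf M=(M_n)$, where $M_n=\{f<m+1/n\}$. Then
$$\begin{aligned}
\mathrm{RGI}&\iff\operatorname{adh}\mathbf M\subseteq M,&\qquad \mathrm{ISLSC}&\iff\operatorname{sadh}\mathbf M\subseteq M,\\
\mathrm{QRGI}&\iff\operatorname{adh}\mathbf M\subseteq\overline M,& \mathrm{SQRGI}&\iff\operatorname{sadh}\mathbf M\subseteq[M].
\end{aligned}$$
Row 6 follows. Since $[M]\subseteq\operatorname{sadh}\mathbf M$, ISLSC makes $M$ closed in a sequential space, and (T) then gives row 5.

If $M\neq\emptyset$, then TWLC is automatic, TLC says that $\overline M=M$, and STLC says that $[M]=M$. If $M=\emptyset$, then TLC and TWLC say that $\operatorname{adh}\mathbf M=\emptyset$, and their partners say that $\bigcap_n[M_n]=\emptyset$. This gives rows 8 and 9.

Row 3 is the next lemma, with $a=\infty$ for LM ⇒ SM.

**Lemma 4.1.** Let $X$ be regular and strongly sequential, and let $a>m$. Suppose that $t,t^+\notin S(y)$ whenever $y\in X$ and $t<\min\{a,f(y)\}$. Then the same holds with $C(y)$ in place of $S(y)$.

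*Proof.* Suppose that the conclusion fails at $x$. The set of $t$ for which $C(x)$ contains $t$ or $t^+$ is
$$\Sigma=\big\{t: x\in\overline{f^{-1}([t,t+\varepsilon))}\text{ for all }\varepsilon>0\big\}.$$
Let $c=\inf\Sigma$, so that $m\le c<\min\{a,f(x)\}$. Every interval $[c,c+\varepsilon)$ contains an interval $[t,t+\delta)$ with $t\in\Sigma$. Hence $c\in\Sigma$.

For each $t<c$, regularity gives $\varepsilon_t>0$ and a closed neighbourhood of $x$ disjoint from $f^{-1}([t,t+\varepsilon_t))$. The Sorgenfrey line is Lindelöf, so countably many of these intervals cover $(-\infty,c)$. There are therefore closed neighbourhoods $V_1\supseteq V_2\supseteq\cdots$ of $x$ such that $f\ge c$ on $Z=\bigcap_nV_n$. Put
$$A_n=V_n\cap\{c\le f<c+1/n\},\qquad F=\bigcap_nA_n=Z\cap\{f=c\}.$$
Since $c\in\Sigma$, we have $x\in\operatorname{adh}\mathbf A$.

Let $y\in\operatorname{sadh}\mathbf A$. Then $y\in Z$, and $S(y)$ contains $c$ or $c^+$. The hypothesis gives $f(y)\le c$, so $y\in F$. Thus $[F]\subseteq\operatorname{sadh}\mathbf A\subseteq F$, and $F$ is closed. By (T), $x\in F$, which contradicts $f(x)>c$. ∎

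### 4.3. Counter examples

#### 4.3.1. Building blocks

Let $Q=\mathbb Q\cap\big((1,3)\cup\{4\}\cup[5,6]\cup\{7\}\big)$. We use three ranges, each with infimum $0$:
$$R_0=Q\cup\Big(\mathbb Q\cap\bigcup_{n\ge1}\big[\tfrac1{2n+1},\tfrac1{2n}\big]\Big),\qquad R_1=R_0\cup\{0\},\qquad R_2=Q\cup\{0,\tfrac12,1\}.$$
Put $D=\{1/(2n):n\ge1\}$ and $D^-=\{t^-:t\in D\}$.

A *block* is specified by a range $R$, a value $v\in R$, and some germs, each declared *visible* or *hidden*. Its space and function consist of:

- a point $x$, with $f(x)=v$;
- a copy of $R$, on which $f$ is the identity;
- for each chosen germ $g$, a copy of $\mathbb N$, called a spine, with $f(k)\in R\cap g_k$.

On the spine of $(1/(2n))^-$ we take all values above $1/(2n+1)$. All points except $x$ are isolated. A set containing $x$ is a neighbourhood of $x$ when it is cofinite in each visible spine and its trace on each hidden spine belongs to a fixed free ultrafilter. The space is countable, regular and Hausdorff.

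Consider a sequence of points other than $x$ that converges to $x$. It meets only finitely many spines, since deleting one point from each spine leaves a neighbourhood of $x$. It has only finitely many terms in a hidden spine, since every infinite set has an infinite subset outside the ultrafilter. Hence $S(x)$ consists of $v$ and the visible germs. In the blocks below, $C(x)$ consists of these and the hidden germs, together with $0^+$ when $D$ or $D^-$ is used.

The last two columns of the tables are now read off from Proposition 2.2. They determine the whole profile, because every condition either implies a listed failure or follows from a listed condition that holds. The symbol $*$ means any of $4,5,7$.

| Block | $v$ | Germ | Fails | Holds |
|---|---|---|---|---|
| 1 | $4$ | $3^-$ | LSC | LPC |
| 2 | $5$ or $7$ | $v-1$ | SM | WLC, UBLSCA |
| 3 | $7$ | $6^-$ | WLC | LQC, SM |
| 4 | $5$ | $3^-$ | LQC | PLC, SM |
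| 5 | $*$ | $2^-$ | PLC | SM |
| 6 | $*$ | $2$ | PLC, SM | DSC, UBLSCA |
| 7 | $*$ | $2^+$ | DSC | UBLSCA |
| 8 | $\frac1{2n+1}$ | $\frac1{2n+2}$ | UBLSCA | WLC, RGI |

Blocks 1–7 may have any of the three ranges. Block 8 is the topological sum over $n\ge1$ of the indicated blocks, with range $R_0$ or $R_1$. In block $k$ the germ is hidden, and SLSC also holds. In block $k'$ the germ is visible, and the listed failures are replaced by their sequential partners.

| Block | Range | $v$ | Visible | Hidden | Fails | Holds |
|---|---|---|---|---|---|---|
| 9 | $R_0$ | $*$ | | $0^+$ | TWLC | SLSC |
| 10 | $R_0$ | $*$ | $D^-$ | | STWLC | LM |
| 11 | $R_0$ | $*$ | $D$ | | STWLC, BSLSCA | SDSC, ISLSC |
| 12 | $R_0$ | $*$ | $0^+$ | | STWLC, SQRGI | none |
| 13 | $R_1$ | $*$ | | $0$ | TLC, PLC | SLSC, DSC |
| 14 | $R_1$ | $*$ | $0$ | | STLC, ISLSC, SPLC | DSC |
| 15 | $R_1$ | $*$ | | $0^+$ | QRGI | SLSC, TLC |
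| 16 | $R_1$ | $*$ | $0^+$ | | SQRGI, QRGI | TLC |
| 17 | $R_1$ | $*$ | $0^+$ | $0$ | SQRGI, TLC | QRGI, STLC |
| 18 | $R_1$ | $*$ | $D$ | | BSLSCA, SPLC, QRGI | SDSC, ISLSC, TLC |
| 19 | $R_1$ | $*$ | $D$ | $0$ | BSLSCA, SPLC, DSC, TLC | SDSC, ISLSC, STLC, QRGI |
| 20 | $R_2$ | $\frac12$ | | $0$ | TLC | SLSC, WLC |
| 21 | $R_2$ | $\frac12$ | $0$ | | STLC, ISLSC | WLC |
| 22 | $R_2$ | $1$ | | $0$ | TLC, LQC | SLSC, PLC |
| 23 | $R_2$ | $1$ | $\frac12$ | $0$ | TLC, LQC, LM | SWLC, STLC, UBSLSCA, PLC |
| 24 | $R_2$ | $1$ | $0$ | | STLC, ISLSC, SLQC | PLC |

#### 4.3.2. Realizing the profiles

**Proof of Theorem 3.1.** Necessity was proved in Sections 4.1 and 4.2. Let $T$ obey the arrows and the relevant rules, and call a condition *missing* if it is not in $T$. If nothing is missing, a constant function realizes $T$.

A block is *admissible* if all its listed failures are missing. It then satisfies every member of $T$. A block *covers* a missing condition if it is admissible and fails that condition. We cover all missing conditions by blocks with a common range and then assemble the blocks. Below, a statement that a block covers a condition is made on the assumption that the condition is missing.

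*Step 1: pairs 1–7.* Let $r$ be the number of missing conditions among LSC, LPC, WLC, LQC, PLC. Let $s\le r$ be the corresponding number for their partners. Blocks $r$ and $s'$ cover the missing members of pairs 1–5. No block is needed for the index $0$, and admissibility for the index $2$ comes from (A1) and (A2). Blocks $2,2',7,7'$ cover SM, LM, DSC, SDSC, respectively.

*Step 2: pairs 8–13.* There are three cases. In the first two, blocks $8$ and $8'$ cover pair 9.

*Case 1: TWLC is missing.* Use $R_0$. Block 9 covers all topological conditions. By (A8), if STLC or BSLSCA is missing, so is STWLC. Thus block 10 covers STWLC and STLC, and block 11 covers BSLSCA. If ISLSC or SQRGI is missing, then both are, by (A9). So are BSLSCA and STWLC, and block 12 applies.

*Case 2: TWLC $\in T$, and $T$ obeys PLC ⇒ TLC and SPLC ⇒ STLC.* Use $R_1$. Blocks 13 and 15 cover TLC and QRGI. By (A3), one of them covers RGI and BLSCA. Block 14 covers STLC, by (A5).

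If SQRGI or BSLSCA is missing, then so is RGI, and hence so is QRGI or TLC. Therefore block 16 or 17 covers SQRGI. If ISLSC is missing, (A4) shows that one of blocks 14, 16, 17 covers it, together with BSLSCA. If ISLSC $\in T$ and BSLSCA is missing, then SPLC and DSC are missing by (A6) and (A7). Block 18 or 19 then applies.

*Case 3: $T$ contains PLC but not TLC, or SPLC but not STLC.* Use $R_2$. In either event TLC is missing, while SQRGI and STWLC belong to $T$.

In the global setting, QRGI $\in T$ by the arrows or (G1), and so TWLC $\in T$. Block 20 covers TLC, RGI, BLSCA and UBLSCA. If STLC $\in T$, then PLC $\in T$, and (G2) gives UBSLSCA $\in T$, so nothing else in pairs 8–13 is missing. Otherwise ISLSC is missing by (A5), and block 21 covers the rest.

In the pointwise setting, a single block realizes $T$. Indeed, (P5) gives PLC $\in T$, and (P3) gives $r\in\{2,4\}$. By (A4), (A5) and (A7), the conditions STLC, ISLSC and BSLSCA are all present or all missing.

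- If they are missing, so is LM, and (P4) gives $s=r$. Then $T$ is the profile of block 21 or 24.
- If they are present, (P6), (P1) and (P7) leave $(s,r)=(0,2),(0,4),(2,4)$. By (A2), LM $\in T$ exactly when $s=0$. These are the profiles of blocks 20, 22 and 23.

*Step 3: assembly on the entire domain.* Take the topological sum of the finitely many chosen blocks. Since they have the same range, the profile of the sum is the intersection of their profiles. This is $T$.

*Step 4: assembly at a point, in Cases 1 and 2.* The blocks must now share the value $v$.

- If $1\in\{r,s\}$, then $r,s\in\{0,1,5\}$ by (P1). Take $v=4$. If SM or LM is missing, then $r=5$ or $s=5$, respectively, so blocks $6,6'$ can replace $2,2'$.
- Otherwise, if $3\in\{r,s\}$, then $4\notin\{r,s\}$ by (P2). Take $v=7$.
- In all other cases take $v=5$.

Identify the points $x$ of the chosen blocks. The new sets $C(x)$ and $S(x)$ are the unions of the old ones. Every requirement of Proposition 2.2 is preserved by finite unions, so all members of $T$ hold. Every requirement except that of pair 11 also passes to subsets, so missing conditions outside pair 11 still fail.

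Suppose that QRGI is missing. The block covering it gives $0^+\in C(x)$. In Case 1 we have $0\notin R$, and in Case 2 we have TLC $\in T$ by (P8). Either way $0\notin C(x)$, so QRGI fails. The same argument with (P9) and $S(x)$ treats SQRGI.

*Step 5: first countable spaces.* Here $C(x)=S(x)$, so profiles are symmetric. Conversely, if $T$ is symmetric, it suffices to cover its missing sequential conditions by blocks with symmetric profiles. Case 1 forces $T=\emptyset$, which is realized by block 12. In the other cases only primed blocks and blocks 14, 16, 21, 24 are needed. The resulting space is a countable sum of convergent sequences and isolated points, so it is metrizable.

*Step 6: counting.* Let $\mu$ be the number of missing conditions among SM and DSC. The arrows and (A1) allow ten types $(r,\mu)$:
$$00,\ 10,\ 21,\ 30,\ 31,\ 40,\ 41,\ 50,\ 51,\ 52.$$
The sequential type comes from the same list and is coordinatewise no larger. This leaves $1,2,3,3,5,4,7,5,9,10$ choices, respectively, or 49 pairs of types. Of these, 34 omit SM and 15 omit LM. Rules (P1) and (P2) exclude 5 and 3 pairs.

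Applying the other rules gives the table below. The five middle columns specify the strongest of UBSLSCA, BSLSCA, ISLSC, SQRGI that lies in $T$.

| | UBSLSCA | BSLSCA | ISLSC | SQRGI | none | Total | Symmetric |
|---|---|---|---|---|---|---|---|
| **Global** | | | | | | **222** | **23** |
| UBLSCA | 49 | 0 | 0 | 0 | 0 | 49 | 10 |
| RGI, not UBLSCA | 34 | 15 | 0 | 0 | 0 | 49 | 5 |
| QRGI, not TLC | 34 | 9 | 2 | 15 | 2 | 62 | 5 |
| TLC, not QRGI | 10 | 5 | 2 | 0 | 1 | 18 | 1 |
| TWLC, neither TLC nor QRGI | 10 | 5 | 2 | 2 | 2 | 21 | 1 |
| not TWLC | 13 | 7 | 2 | 0 | 1 | 23 | 1 |
| **Pointwise** | | | | | | **100** | **16** |
| RGI | | 41 | 0 | 0 | 0 | 41 | 10 |
| QRGI, not TLC | | 22 | 2 | 5 | 1 | 30 | 4 |
| TLC, not QRGI | | 10 | 2 | 0 | 1 | 13 | 1 |
| not TWLC | | 13 | 2 | 0 | 1 | 16 | 1 |

This completes the proof. ∎

**Proof of Corollary 3.2.** Let $T$ be the closure of the hypotheses under the arrows and (A1)–(A7). It suffices to cover each missing condition by one block, of any range.

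Step 1 treats pairs 1–7, and blocks $8,8'$ treat pair 9. Blocks 9, 10, 15, 20 cover TWLC, STWLC, QRGI, TLC. By (A3), one of the last two covers RGI and BLSCA. Block 16 or 17 covers SQRGI, as in Case 2. By (A5), block 10 or 21 covers STLC. By (A4), block 16, 17 or 21 covers ISLSC, and with it BSLSCA. If ISLSC $\in T$, block 18 or 19 covers BSLSCA, as in Case 2. ∎

**Proof of Corollary 3.3.** The first four requirements are implications proved in [12, §4.1]. For the fifth, $m\in R$ gives TWLC. If $m\notin R$, then STWLC and SQRGI fail at the limit of a minimizing sequence, so every condition fails.

We turn to sufficiency. In the first row, either Case 1 applies or RGI $\in T$. In the latter event only blocks 1–8 and their primed versions are used, and we may give them the range $R_0$.

In the second row, $r,s\in\{0,1,5\}$ and Case 3 cannot occur. Replace $R_0$ by $\mathbb Q\cap((0,3)\cup\{4\})$, and $R_1$ by this set together with $0$. Neither range has a jump. Take $*=4$, and use $6,6'$ in place of $2,2'$. Among the blocks needed, only $8$ and $8'$ change their profiles: they now also fail PLC and SPLC, respectively, and still satisfy DSC and RGI. They remain admissible by the assumed requirement.

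In the third and fourth rows, failure of RGI or ISLSC supplies the net or sequence, and otherwise a constant function realizes $T$. In the last row, our construction attains its infimum when TWLC $\in T$, and block 12 realizes $T=\emptyset$. ∎

#### 4.3.3. Counter examples on a given domain

It remains to prove necessity in Theorem 3.4. For a chain $\mathbf A$ of non-empty sets, let
$$f_{\mathbf A}(y)=\inf\big(\{2\}\cup\{1/n:y\in A_n\}\big).$$
This function has $m=0$, $M=\bigcap_nA_n$ and $M_n=A_{n+1}$.

**Rows 1 and 2, and part of rows 3, 5 and 8.** Let $x\in\overline A\setminus[A]$. The function equal to $0$ on $A$ and $1$ elsewhere is SLSC but not TLC at $x$. It is SLSC everywhere if $[A]=A$. Thus rows 1, 3, 5 and 8 require the Fréchet property at a point, and sequentiality on the entire domain.

For row 2, remove two points $p,q$ from the infinite set $A$; we still have $x\in\overline A\setminus[A]$. Put $f=0$ on $A$, $f(x)=3$, and $f=1$ elsewhere, so that $f(p)=1$. Then $f$ is SWLC everywhere, but not LQC at $x$. If we change $f(q)$ to $2$, then $f$ is SPLC everywhere, but not PLC at $x$. In these two examples, points other than $x$ have $|L|\le1$ and $|L|\le2$, respectively, so the sequential condition is automatic there.

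**Rows 6, 8 and 9 on the entire domain.** If $\mathbf A$ violates (W), then $f_{\mathbf A}$ is STLC but not TWLC. If $\mathbf A$ violates (T), put $B=\overline{\operatorname{sadh}\mathbf A}$ and $\mathbf A'=(A_n\cup B)$. Then
$$\bigcap_nA_n'=\operatorname{sadh}\mathbf A'=B,\qquad \operatorname{adh}\mathbf A'\not\subseteq B.$$
Hence $f_{\mathbf A'}$ is SQRGI but not QRGI.

**Row 7.** Let $x\in\overline A\setminus[A]$, and let $x_k\to x$ with $x_k\ne x$. We may take the $x_k$ distinct and outside $A$. Put $A_n=A\cup\{x_k:k\ge n\}$. Since $X$ is Hausdorff, $\operatorname{adh}\mathbf A=\overline A$, so $f_{\mathbf A}$ is QRGI everywhere. It is not SQRGI at $x$, because $x\in\operatorname{sadh}\mathbf A\setminus[A]$.

**Rows 3 and 5.** In view of the first example, two situations remain.

- At a point: $X$ is Fréchet at $x$, and $x\in\operatorname{adh}\mathbf A\setminus\operatorname{sadh}\mathbf A$. Put $B=\overline{\bigcap_nA_n}$.
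- On the entire domain: $X$ is sequential, and $x\in\operatorname{adh}\mathbf A\setminus B$, where $B=\overline{\operatorname{sadh}\mathbf A}$.

In both, $B$ is closed, contains $\bigcap_nA_n$, and omits $x$. There are countable sets $E_n\subseteq A_n\setminus B$ with $x\in\overline{E_n}$. In the second situation this holds because the union of the closures of the countable subsets of a set is sequentially closed.

The chain $A_n'=\bigcup_{k\ge n}E_k\subseteq A_n\setminus B$ has empty intersection. Enumerate each $A_n'\setminus A_{n+1}'$, and give its points strictly increasing values in $(\frac1{n+1},\frac1n)$. Put $f=0$ on $B$ and $f=1$ at all remaining points. Then $m=0$, $M=B$ and $x\in\operatorname{adh}\mathbf M$, so $f$ is not QRGI at $x$.

Let $y_k\to y$ have decreasing values, with limit $c$. If $c=1$, then $f(y)\le c$. If $0<c<1$, the sequence is eventually constant by construction, so $f(y)=c$. If $c=0$, then $y\in B\cup\operatorname{sadh}\mathbf A$. Thus $f$ is LM at every point outside $\operatorname{sadh}\mathbf A\setminus B$. It is therefore LM at $x$ in the first situation and everywhere in the second.

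This completes rows 3 and 5. It also settles rows 4 and 6 at a point where $X$ is Fréchet. The remaining cases use the following lemma.

**Lemma 4.2.** Let $X$ be Hausdorff and not strongly Fréchet at $x$. Suppose that $X$ is Fréchet at $x$, or carries no countably complete free ultrafilter. Then some chain satisfies
$$x\in\operatorname{adh}\mathbf A\setminus\operatorname{sadh}\mathbf A,\qquad A_1\cap\operatorname{adh}\mathbf A=\emptyset.$$
If $X$ is not Fréchet at $x$, we can also arrange that $x\notin[A_1]$.

*Proof.* Suppose first that $X$ is Fréchet at $x$. As above, there is a chain $\mathbf A'$ of countable sets with $x\in\operatorname{adh}\mathbf A'\setminus\operatorname{sadh}\mathbf A'$. After dropping finitely many terms, $x\notin A_1'=\{a_1,a_2,\dots\}$. Choose decreasing neighbourhoods $U_n$ of $x$ with $a_n\notin\overline{U_n}$, and put $A_n=A_n'\cap U_n$.

Now suppose that $x\in\overline A\setminus[A]$. Take a maximal disjoint family $(W_i)_{i\in I}$ of non-empty relatively open subsets of $A$ with $x\notin\overline{W_i}$. Since $X$ is Hausdorff, its union is dense in $A$. The sets
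$$\{i\in I:W_i\cap U\ne\emptyset\},\qquad U\in\mathcal N(x),$$
therefore form a filter base with empty intersection. Extend it to a free ultrafilter on $I$. As $|I|\le|X|$, this ultrafilter is not countably complete, so it contains a chain $(I_n)$ with empty intersection.

Put $A_n=\bigcup_{i\in I_n}W_i$. Each $I_n$ meets every set of the filter base, so $x\in\operatorname{adh}\mathbf A$. If $i\notin I_n$, then $W_i\cap\overline{A_n}=\emptyset$, so $A_1\cap\operatorname{adh}\mathbf A=\emptyset$. Finally, $A_1\subseteq A$ gives $x\notin[A_1]$. ∎

**Rows 4, 6 and 9 at a point.** If $X$ is not Fréchet at $x$, take the chain of Lemma 4.2. It has empty intersection, and $f_{\mathbf A}$ is SLSC but not TWLC at $x$.

**Row 4 on the entire domain.** If $X$ is not strongly Fréchet at $x$, take the chain of Lemma 4.2. Put $f=f_{\mathbf A}$ on $A_1\cup\{x\}$ and $f=0$ elsewhere. A convergent sequence with strictly decreasing values has its limit in $\operatorname{sadh}\mathbf A$. This set misses $A_1\cup\{x\}$, so $f$ vanishes on it, and $f$ is SDSC everywhere. However, $0^+\in C(x)$ and $f(x)=2$, so $f$ is not DSC. This completes the proof of Theorem 3.4. ∎

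**Proof of Corollary 3.5.** Sufficiency follows from $C(x)=S(x)$. Conversely, row 2 makes $X$ Fréchet. The last example then applies, since Lemma 4.2 needs no cardinality assumption at a Fréchet point. ∎

**The restriction † is needed.** Let $\mathcal U$ be a countably complete free ultrafilter on a discrete set. Add a point $x$ with neighbourhoods $\{x\}\cup U$ for $U\in\mathcal U$. The resulting Hausdorff space is not Fréchet at $x$. Every real function is constant on a member of $\mathcal U$, so no germ $t^+$ occurs. Thus every function on this space is DSC, QRGI and TWLC.

## Appendix

The following ingredients come from earlier work.

1. The conditions and arrows are those of [12], whose Appendix traces their origins. That paper also proves the completeness of the arrows for one hypothesis and one conclusion.
2. Sufficiency of first countability in Theorem 3.4 is in [12], building on [2, 5, 6] among others. The entries for SLSC ⇒ LSC are standard consequences of the definitions of sequential and Fréchet spaces [3].
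3. The descriptions of LPC by sublevel sets, of TLC by the set of minimizers, and of RGI and QRGI by minimizing nets go back to [6], [11] and [1, 12], respectively. Some individual rules, such as (A3), follow quickly from them. The point of Theorem 3.1 is that the list is complete.
4. Strongly sequential spaces are due to Mynard [7, 8]. On regular spaces, (T) is equivalent to Tanaka's condition [10] that $\operatorname{adh}\mathbf A\neq\emptyset$ implies $\operatorname{sadh}\mathbf A\ne\emptyset$.
5. Several blocks are countable versions of earlier examples. In particular, blocks 8 and 10 adapt examples in [12, §4.3], and block 11 uses the mechanism of [2, Example 3.7(c)].

## References

[1] A. Amini-Harandi, M. Fakhar and H. R. Hajisharifi, *Some generalizations of the Weierstrass theorem*, SIAM J. Optim. 26 (2016).

[2] A. Bottaro Aruffo and G. Bottaro, *Some variational results using generalizations of sequential lower semicontinuity*, Fixed Point Theory Appl. 2010, Article ID 323487.

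[3] S. P. Franklin, *Spaces in which sequences suffice*, Fund. Math. 57 (1965), 107–115.

[4] E. Michael, *A quintuple quotient quest*, General Topology Appl. 2 (1972), 91–138.

[5] J. Morgan and V. Scalzo, *New results on value functions and applications to MaxSup and MaxInf problems*, J. Math. Anal. Appl. 300 (2004).

[6] J. Morgan and V. Scalzo, *Pseudocontinuous functions and existence of Nash equilibria*, J. Math. Econom. 43 (2007), 174–183.

[7] F. Mynard, *Strongly sequential spaces*, Comment. Math. Univ. Carolin. 41 (2000), 143–153.

[8] F. Mynard, *More on strongly sequential spaces*, Comment. Math. Univ. Carolin. 43 (2002), 525–530.

[9] F. Siwiec, *Sequence-covering and countably bi-quotient mappings*, General Topology Appl. 1 (1971), 143–154.

[10] Y. Tanaka, *Products of sequential spaces*, Proc. Amer. Math. Soc. 54 (1976), 371–375.

[11] G. Tian and J. Zhou, *Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization*, J. Math. Econom. 24 (1995), 281–303.

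[12] J. Westerhout, X. Guo and H. D. Nguyen, *Continuity conditions weaker than lower semi-continuity*, arXiv:2504.07451 (2025).
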